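\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\AN}{\mathbf{AN}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dtop}{D_{top}}

\title{Causal Order from Single-Variable Interventions:\\ A One-Move Proof \& the Role of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intervening on a variable shifts the distributions of its descendants, and these shifts carry information about the causal order. Chevalley, Schwab and Mehrjou combined them into a score on permutations. Their main guarantee bounds the expected number of edges reversed by an optimal permutation when the targets are random, and gives exact recovery when every variable is a target. We derive both statements from one lemma, whose proof moves a single variable once. Exact recovery holds for every optimum. The expected-error bound holds, with its original hypotheses and right-hand side, when ties between optima are broken by a sort that uses only the data. Some rule for ties is necessary: we show that the bound is false for a uniformly random optimum and for the lexicographically first one. Since the proof needs only local optimality, the guarantees also apply to the output of local search.
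\end{abstract}

\section{Introduction}

A causal order lists the variables of a system so that causes come before their effects. \citet{csm} estimate one by comparing the marginal of each variable with and without an intervention on another. They collect the resulting distances in a score on permutations, which their algorithm \textsc{Intersort} approximately maximizes.

Their main theorem concerns an optimum $\pi_{opt}$ of this score under $\epsilon$-interventional faithfulness. If each variable is targeted independently with probability $p$, it bounds the number $\Dtop$ of reversed edges by
\begin{equation}\label{eq:main}
\E[\Dtop(\G,\pi_{opt})]\le \sum_{(i,j)\in E}(1-p)^{|(\AN_j\cup\{j\})\setminus \AN_i|},
\end{equation}
where $\AN_v$ is the set of ancestors of $v$. This is their Theorem~2. Their Theorem~1 is the end case $p=1$, in which the error is zero.

The original argument treats $p=1$ by a separate computation with triangular matrices. For $p<1$ it goes through an orientation lemma (their Lemma~4), whose proof distinguishes cases according to which of $i$, $j$ and a third variable $k$ are targeted, and tries to place $k$ between $i$ and $j$. We replace all of this by one step: take a closest offending pair, and move the ancestor in front of the descendant. The complete proof is in Appendix~\ref{app:proofs} and relies on no outside result.

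One qualification is needed. The score usually has many optima, and \citet{csm} do not choose among them. \emph{Read as a claim about every optimum, \eqref{eq:main} is false for $0<p<1$} (Proposition~\ref{prop:ties}), and so is their orientation lemma. We prove that every optimum satisfies both after a tie-breaking step that uses only the measured distances and leaves the score unchanged. For $p=1$ this step does nothing, and we obtain their statement as it stands.

\section{Related work}

\paragraph{Causal ordering} The score, the assumption and the bounds studied here are those of \citet{csm}. We know of no other proof of \eqref{eq:main}. \citet{diff} make the score differentiable and use the bounds as a numerical benchmark. \citet{large} study concentration of the error. They make the optimum unique by an unspecified deterministic rule, with lexicographic order as the example. \citet{mazaheri} weaken the faithfulness assumption and recover the graph from interventions on several variables at once.

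Our rule for ties comes from \citet{tian}. They tag each variable with the set of mechanism changes that alter its marginal, and order the tags by inclusion. We use the size of the tag. Sorting by a count that is monotone along edges also appears in \citet{reisach}. What has to be proved here is that this ordering is compatible with maximizing the score.

\paragraph{Median orders} An order that maximizes the weight of the forward arcs of a digraph is called a median order. Testing it against the reinsertion of one vertex is a standard device, known as the feedback property \citep{havet}. Lemma~\ref{lem:move} is an application of this device.

\section{Causal Order: Definitions}

\paragraph{Causal graph} Let $\G=(V,E)$ be a directed acyclic graph (DAG) on $d$ vertices. The parents and the ancestors of $v$ are denoted by $\Pa_v$ and $\AN_v$. Neither set contains $v$.

\paragraph{Orders and their error} An order is a bijection $\pi:V\to\{1,\dots,d\}$, which we picture as a list with $v$ in position $\pi(v)$. It \emph{reverses} the edge $(i,j)$ if $\pi(j)<\pi(i)$. The top order divergence $\Dtop(\G,\pi)$ of \citet{rolland} is the number of reversed edges.

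\paragraph{SCMs and interventions} A structural causal model (SCM) on $\G$ sets $X_v:=f_v(X_{\Pa_v},N_v)$ with independent noises $N_v$. An intervention on $k$ replaces the assignment of $X_k$ by $X_k:=\tilde N_k$, a new independent variable. We call the intervened variables \emph{targets} and write $\I\subseteq V$ for the set of them. Fix a distance $D$ between probability measures. For $k\in\I$ and $v\ne k$, put
\[
D_{kv}=D\bigl(P_{X_v},\,P_{X_v}^{do(X_k:=\tilde N_k)}\bigr).
\]

\paragraph{Runs} A \emph{run} of $\pi$ is a maximal block of consecutive variables that contains no target.

\section{$\epsilon$-Interventional faithfulness}

\begin{definition}[\citealp{csm}]\label{def:faith}
Let $\epsilon>0$. The model and its interventions are \emph{$\epsilon$-interventionally faithful} if, for all $k\in\I$ and $v\ne k$, we have $D_{kv}>\epsilon$ exactly when $k\in\AN_v$.
\end{definition}

We assume this everywhere except in Section~\ref{sec:relax}. Note also that $D_{kv}=0$ whenever $k\notin\AN_v$. Indeed, $X_v$ is computed from the assignments of $v$ and its ancestors, and the intervention changes none of them.

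\section{Guarantees for the score on causal orders}

Fix $c>\epsilon$. The score of \citet{csm} is
\[
S(\pi)=\sum_{\pi(k)<\pi(v)}w(k,v),\qquad
w(k,v)=\begin{cases}D_{kv}-\epsilon+cd\,\mathbf 1\{D_{kv}>\epsilon\}&\text{if }k\in\I,\\ 0&\text{if }k\notin\I.\end{cases}
\]
By the previous section, the weights are of three kinds:
\begin{equation}\label{eq:w}
w(k,v)\ \begin{cases}
>\epsilon d&\text{if }k\in\I\text{ and }k\in\AN_v,\\
=-\epsilon&\text{if }k\in\I\text{ and }k\notin\AN_v,\\
=0&\text{if }k\notin\I.
\end{cases}
\end{equation}
An order is \emph{optimal} if it maximizes $S$. It is \emph{locally optimal} if $S$ cannot be increased by removing one variable from the list and reinserting it elsewhere. Every optimal order is locally optimal, so the first result contains Theorem~1 of \citet{csm}.

\begin{theorem}\label{thm:all}
If $\I=V$, then every locally optimal order $\pi$ has $\Dtop(\G,\pi)=0$.
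\end{theorem}

This is a special case of the following lemma, which locates the errors for an arbitrary set of targets.

\begin{lemma}\label{lem:move}
Let $\pi$ be locally optimal. If $i\in\AN_j$ and $\pi(j)<\pi(i)$, then $i$ and $j$ lie in the same run.
\end{lemma}

All weights between members of a run are zero, so all arrangements of a run have the same score. To choose among them, count the interventions that shift each variable:
\[
a(v)=\bigl|\{k\in\I\setminus\{v\}:D_{kv}>\epsilon\}\bigr|=|\AN_v\cap\I|.
\]
Let $\hat\pi$ be obtained from $\pi$ by sorting each run in nondecreasing order of $a$, with equal values in any order. This requires no knowledge of $\G$. Since $S(\hat\pi)=S(\pi)$, the order $\hat\pi$ is optimal whenever $\pi$ is. We can now state the main theorem.

\begin{theorem}\label{thm:main}
For an edge $(i,j)$, let $W_{ij}=(\AN_j\cup\{j\})\setminus\AN_i$. If $\pi$ is optimal, or just locally optimal, then $\hat\pi$ reverses $(i,j)$ only if $W_{ij}\cap\I=\emptyset$. If each variable is a target independently with probability $p$, then, however such a $\pi$ is chosen for each $\I$,
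\[
\E[\Dtop(\G,\hat\pi)]\le\sum_{(i,j)\in E}(1-p)^{|W_{ij}|}.
\]
\end{theorem}

The summation used by \citet{csm} for random graphs then gives a closed form.

\begin{corollary}\label{cor:er}
In the setting of Theorem~\ref{thm:main}, let $\G$ be an Erd\H{o}s--R\'enyi DAG with edge probability $p_e$, independent of $\I$, and let $p,p_e>0$. Then
\[
\E[\Dtop(\G,\hat\pi)]\le\frac{(1-p)^2}{p}\left[d-\frac{1-(1-pp_e)^d}{pp_e}\right]\le\frac{(1-p)^2}{p}\,d.
\]
\end{corollary}

The first bound is at most the one in their Theorem~4, where the subtracted term carries an extra factor $1-pp_e$.

Without the sorting step, Lemma~\ref{lem:move} still shows that each edge is reversed with probability at most $(1-p)^2$. The stronger bound \eqref{eq:main}, however, can fail by an arbitrarily large factor.

\begin{proposition}\label{prop:ties}
Fix $0<p<1$. There are $\epsilon$-interventionally faithful linear Gaussian models on graphs $\G_m$ such that, as $m\to\infty$, the right side of \eqref{eq:main} tends to $0$, while
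\begin{itemize}
\item a uniformly random optimal order has expected error at least $\frac12(1-p)^2-o(1)$;
\item the lexicographically first optimal order has expected error at least $(1-p)^2-o(1)$.
\end{itemize}
\end{proposition}

\section{Relaxing the assumption}\label{sec:relax}

\citet{csm} also consider a restricted setting in which $D_{kv}>\epsilon$ exactly when $k\in\Pa_v$. Their Theorem~3 asserts \eqref{eq:main} in that setting, with parents in place of ancestors. No rule for ties makes this variant true.

\begin{proposition}\label{prop:parents}
Fix $0<p<1$. There are models on the graphs $\G_m$, in the restricted setting, for which
\[
\sum_{(i,j)\in E}(1-p)^{|(\Pa_j\cup\{j\})\setminus\Pa_i|}\longrightarrow0,
\]
while every choice of optimal order has expected error at least $(1-p)^2-o(1)$.
\end{proposition}

Their random-graph bound is derived within this restricted setting. Corollary~\ref{cor:er} establishes it under Definition~\ref{def:faith}. In the restricted setting we neither prove nor refute it.

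\section{Consequence for Intersort}

The second stage of \textsc{Intersort} moves one variable at a time to a new position, and stops when no move raises the score. With moves understood as removal and reinsertion, its output is locally optimal from any starting point. Hence, when run on the population distances, it satisfies Theorem~\ref{thm:all}. After one sort of its runs it also satisfies Theorem~\ref{thm:main} and Corollary~\ref{cor:er}. It does not have to find a global optimum.

\section{Discussion and conclusion}

The guarantee rests on two facts. A single reinsertion shows that all errors lie inside runs, where the score is indifferent. Inside a run, counting shifts orients every edge whose endpoints have different sets of targeted ancestors. Our statements concern population distances, as the original ones do. We leave open whether the random-graph bound holds for arbitrary ties, and whether it holds in the restricted setting.

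\appendix

\section{Proofs of Theorems}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Suppose not, and take a counterexample $(i,j)$ with $\pi(i)-\pi(j)$ smallest. Let $B=\{k:\pi(j)\le\pi(k)<\pi(i)\}$, so that $B\cup\{i\}$ contains a target. No target $k\in B$ is an ancestor of $i$: it would then be an ancestor of $j$, and $(k,j)$ would be a closer counterexample. By \eqref{eq:w}, moving $i$ directly in front of $j$ therefore changes the score by
\[
\sum_{k\in B}\bigl(w(i,k)-w(k,i)\bigr)=\epsilon\,|B\cap\I|+\sum_{k\in B}w(i,k).
\]
If $i\notin\I$, the last sum is zero and $B\cap\I\ne\emptyset$. If $i\in\I$, the last sum is positive, because $w(i,j)>\epsilon d$ and each of its fewer than $d$ other terms is at least $-\epsilon$. Either way the score increases, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
When $\I=V$ there are no runs, so by Lemma~\ref{lem:move} no edge is reversed.
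\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\hat\pi$ reverses $(i,j)$. Sorting only rearranges runs, so Lemma~\ref{lem:move} puts $i$ and $j$ in the same run. Thus $j\notin\I$ and $|\AN_j\cap\I|=a(j)\le a(i)=|\AN_i\cap\I|$. Since $\AN_i\subseteq\AN_j$, this forces $W_{ij}\cap\I=\emptyset$. That event has probability $(1-p)^{|W_{ij}|}$, and summing over the edges gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
Number the vertices so that each pair $i<j$ is an edge independently with probability $p_e$, and put $r=1-pp_e$. If $(i,j)$ is an edge, then $W_{ij}$ contains $i$, $j$ and every parent $k$ of $j$ with $i<k<j$. So for $(i,j)$ to be a reversed edge, it must be present, neither endpoint may be a target, and no $k$ between them may be a targeted parent of $j$. These conditions are independent, whence
\[
\E[\Dtop(\G,\hat\pi)]\le\sum_{j=1}^d\sum_{i<j}p_e(1-p)^2r^{j-i-1}
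=\frac{(1-p)^2}{p}\sum_{j=1}^d(1-r^{j-1})
=\frac{(1-p)^2}{p}\left[d-\frac{1-r^d}{pp_e}\right].\qedhere
\]
\end{proof}

\section{Pen and paper counterexamples}

Nothing in this appendix is used in Appendix~\ref{app:proofs}. We take $\epsilon=\frac12$ and any $c>\epsilon$. The distance $D$ is the $1$-Wasserstein distance, which is at least the absolute difference of the means.

\paragraph{The graph} The vertices of $\G_m$ are $i$, $j$ and three disjoint sets $K,L,U$ of size $m$. They are labelled so that $j$ has a smaller label than $i$. The edges are
\[
L\longrightarrow i\longrightarrow j\longleftarrow K\longrightarrow U,
\]
where an arrow stands for all edges between its two ends. There are $(m+1)^2$ edges. Every exponent, in the ancestor bound and in the parent bound, is at least $m+1$: the relevant set contains $L\cup\{i\}$ for an edge into $i$, and $K\cup\{v\}$ for an edge into $v\in U\cup\{j\}$. Both bounds are thus at most $(m+1)^2(1-p)^{m+1}$, which tends to $0$.

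Put $\kappa=|K\cap\I|$, $\lambda=|L\cap\I|$ and $\mu=|U\setminus\I|$. Let $\mathcal E$ be the event that $i,j\notin\I$ and $\mu\lambda>\kappa$. We have $\kappa\le m$, and $\mu\lambda/m^2\to p(1-p)$ in probability. Hence $P(\mathcal E)\to(1-p)^2$.

\paragraph{Optimal orders by counting} Suppose the weights satisfy \eqref{eq:w}. Call an order \emph{admissible} if every target precedes all its descendants. Optimal orders are admissible by Lemma~\ref{lem:move}, whose proof uses only \eqref{eq:w}. Let $n(v)$ be the number of targets before $v$, and let $C=\sum_{v\notin\I}n(v)$. The score has $\binom{|\I|}{2}+C$ nonzero terms. The positive terms are the same for all admissible orders, and the others equal $-\epsilon$. So the optimal orders are exactly the admissible orders that minimize $C$.

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $X_v=\sum_{k\in\Pa_v}X_k+N_v$, with $N_v\sim\mathcal N(0,1)$ and $\tilde N_v\sim\mathcal N(1,1)$. An intervention on $k$ raises the mean of $X_v$ by the number of directed paths from $k$ to $v$. Thus Definition~\ref{def:faith} holds for every $\I$.

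Assume $\mathcal E$. The order
\begin{equation}\label{eq:order}
(K\cup L)\setminus\I,\quad K\cap\I,\quad U\setminus\I,\quad L\cap\I,\quad i,\quad j,\quad U\cap\I
\end{equation}
is admissible and has $C=\mu\kappa+2(\kappa+\lambda)$. In an optimal order, consider the last target from $K\cup L$. If it were in $K$, admissibility would give
\begin{equation}\label{eq:lower}
C\ge(\mu+1)(\kappa+\lambda)+\lambda,
\end{equation}
which exceeds the value for \eqref{eq:order} by $\mu\lambda-\kappa>0$. So it is in $L$. Then $n(i),n(j)\ge\kappa+\lambda$, and $n(v)\ge\kappa$ for $v\in U\setminus\I$. Comparison with \eqref{eq:order} forces equality throughout. In particular $n(i)=n(j)$, so $i$ and $j$ share a run.

Exchanging $i$ and $j$ therefore maps optimal orders to optimal orders. Exactly half of them reverse $(i,j)$. The lexicographically first one does so, because $j$ has the smaller label. Both claims follow from $P(\mathcal E)\to(1-p)^2$.
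\end{proof}

\paragraph{Five variables} The orientation lemma of \citet{csm} already fails for $m=1$. Write $K=\{k\}$, $L=\{l\}$, $U=\{u\}$, and take $\I=\{k,l\}$. In an admissible order, $j$ and at least one of $u,i$ follow both targets, and the other follows at least one. So $C\ge5$, and the order $k,u,l,j,i$ is optimal. It reverses $(i,j)$ although the target $k$ lies in $\AN_j\setminus\AN_i$. The original proof counts a gain of $\epsilon$ for placing $i$ before $k$. Here that move also takes $i$ past its own ancestor $l$, which loses more than $\epsilon d$.

\begin{proof}[Proof of Proposition~\ref{prop:parents}]
In the model above, take $\tilde N_v\sim\mathcal N(2\sqrt m,1)$ and replace two assignments by
\[
X_i=|N_i|\,\operatorname{sign}\Bigl(\sum_{l\in L}X_l\Bigr),\qquad X_j=|X_i|+\sum_{k\in K}X_k+N_j .
\]
An intervention on $l\in L$ moves the mean of $X_i$ from $0$ to $\sqrt{2/\pi}\,(2\Phi(2)-1)>\frac12$, where $\Phi$ is the standard normal distribution function. It leaves $|X_i|$ unchanged, so $D_{lj}=0$. An intervention on $i$ or on a member of $K$ moves the mean of each child by at least $1$. Hence $D_{kv}>\epsilon$ exactly when $k\in\Pa_v$.

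On $\mathcal E$ we have $i\notin\I$, so the weights satisfy \eqref{eq:w} for the graph $\G_m$ with the edge $(i,j)$ deleted. We use admissibility for that graph. Moving $j$ in \eqref{eq:order} to just before $L\cap\I$ gives an admissible order with $C=(\mu+1)\kappa+(\kappa+\lambda)$. This is below the bound \eqref{eq:lower}, which still applies if the last target from $K\cup L$ is in $K$. In an optimal order that target is thus in $L$. Then $n(i)\ge\kappa+\lambda$, and $n(v)\ge\kappa$ for $v\in(U\setminus\I)\cup\{j\}$, and again equality is forced. Since $\lambda\ge1$ on $\mathcal E$, we get $n(j)<n(i)$. So on $\mathcal E$ every optimal order reverses $(i,j)$.
\end{proof}

\end{document}
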